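# Energy Coercivity Conditions for Variational-Hemivariational Inequalities with Nonpotential Operators

Claude

*Autonomous unpublished manuscript*

We ask when the coercivity conditions for variational-hemivariational inequalities in $\mathbb R^n$ can be replaced by a lower bound on the energy of a superpotential of a vector variable. For a strongly monotone affine operator and a finite convex term, boundedness of the energy from below guarantees a solution in exactly three cases: the constraint set is bounded, the operator is symmetric along it, or the set is two-dimensional but not a plane. For nonzero skew operators on proper planar convex sets containing a sector, we find the exact growth threshold. With no constraints, no convex term and no growth restriction on the derivative of the superpotential, some lower bound on the energy suffices if and only if the operator contains a generalized gradient near infinity. This last equivalence is proved for continuous operators when $n\ge2$, and for upper semicontinuous operators with compact convex values when $n\ge4$.

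## 1. Introduction

Throughout, $K\subset\mathbb R^n$ is nonempty, closed and convex, $\phi:\mathbb R^n\to\mathbb R$ is convex, and $F:K\rightrightarrows\mathbb R^n$ is *admissible*, that is, upper semicontinuous with nonempty compact convex values. Fix a bounded open set $\Omega\subset\mathbb R^N$ and a linear map $T:\mathbb R^n\to L^p(\Omega;\mathbb R^k)$, $1<p<\infty$. The superpotential $j(x,y)$ is measurable in $x$ and locally Lipschitz in $y$, the function $j(\cdot,0)$ is integrable, and
$$|z|\le C(1+|y|^{p-1})\qquad\text{for } z\in\partial j(x,y).\tag{1}$$
The symbols $\partial$ and $^\circ$ denote Clarke's gradient and directional derivative. The problem under study is:

**(P)** find $u\in K$ and $u^*\in F(u)$ such that
$$\langle u^*,v-u\rangle+\phi(v)-\phi(u)+\int_\Omega j^\circ(x,Tu;Tv-Tu)\,dx\ge0,\qquad\forall v\in K.$$

Put $J(w)=\int_\Omega j(x,w(x))\,dx$. We call $f=J\circ T$ the *energy*. Three special cases show what is known about its role.

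*Case 1.* If $F=\nabla g$, every minimizer of $g+\phi+f$ on $K$ solves (P). A suitable lower bound on $f$ therefore gives existence, with no sign condition on $\partial j$. This principle goes back to Hammerstein [4]. Its topological counterpart is the theorem that the gradient of a coercive function has degree one when its zero set is bounded [5, 6].

*Case 2.* If $K=\mathbb R^n$, $\phi=0$, $j(x,\cdot)$ is smooth and $F=A$ is positive definite but not symmetric, then (P) is the Hammerstein equation $Au+\nabla f(u)=0$. The classical theorems for nonsymmetric linear parts place monotonicity, sign or growth conditions on the nonlinearity itself; see [7, 8].

*Case 3.* If instead $A$ is skew and invertible, a function $f$ for which this equation has no solution gives a nowhere vanishing primitive of a symplectic form. Such primitives were constructed by Stratmann [9] and by Karshon and Tang [10], in answer to a question of Blohmann and Weinstein. That existence statement provides no bound on $f$.

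For general $F$, Tang, Wang and Zhang [1, Theorem 15], building on [2, 3], proved that (P) is solvable under the following condition.

**(C3)** For each $u\in K$ of large norm there is $v\in K$ with $|v|<|u|$ and
$$\sup_{u^*\in F(u)}\langle u^*,v-u\rangle+\phi(v)-\phi(u)+J^\circ(Tu;Tv-Tu)\le0.\tag{2}$$

In (2) the convex term enters through its values, while the nonconvex term enters through its derivative. Case 1 suggests that the values of $f$ might be enough. We determine how far such an improvement is possible. The relevant property of the operator is the following.

**Definition 1.** An admissible mapping $F$ on $\mathbb R^n$ is *potential near infinity* if there are $R>0$ and a locally Lipschitz $g:\mathbb R^n\to\mathbb R$ with $\partial g(u)\subset F(u)$ for $|u|>R$.

Theorem 7 gives, for every nonsymmetric positive definite matrix, an explicit, real-analytic and uniformly small energy for which the unconstrained problem has no solution. Constraints can restore existence. For nonzero skew operators on a proper planar convex set containing a sector, the bound $f(u)\ge\rho(|u|)$, with $\rho\ge0$ nondecreasing, suffices exactly when $\int^\infty\rho(r)r^{-3}dr=\infty$ (Theorem 9). Theorem 11 lists all constraint sets and strongly monotone affine operators for which boundedness of $f$ from below suffices.

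Finally, let $K=\mathbb R^n$ and $\phi=0$, and drop (1). Theorem 13 shows that no growth of the energy, however fast, suffices unless $F$ is potential near infinity. It assumes $n\ge2$ for single-valued $F$ and $n\ge4$ for set-valued $F$.

All our counterexamples have $k=n$. We make no claim of necessity for scalar superpotentials.

## 2. Preliminaries

"Smooth" means $C^\infty$, and the constant $C$ may change from line to line. A smooth function is *of polynomial type* if its gradient is polynomially bounded. For a locally Lipschitz $f:\mathbb R^n\to\mathbb R$, consider the problem:

**(Q)** find $u\in K$ and $u^*\in F(u)$ such that
$$\langle u^*,v-u\rangle+\phi(v)-\phi(u)+f^\circ(u;v-u)\ge0,\qquad\forall v\in K.$$

If $f$ is the energy of (P), then $f^\circ(u;h)\le\int_\Omega j^\circ(x,Tu;Th)\,dx$ by [11, Theorem 2.7.5]. Hence solutions of (Q) solve (P). Conversely, for smooth $f$ take
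$$\Omega=(0,1),\qquad k=n,\qquad Tu\equiv u,\qquad j(x,y)=f(y).\tag{3}$$
Then (P) and (Q) coincide, and (1) holds for some $p$ when $f$ is of polynomial type. We may therefore state both existence theorems and counterexamples for (Q).

For admissible $G$, let $\mathrm{VI}(K,G)$ be the problem of finding $u\in K$ and $\xi\in G(u)$ with $\langle\xi,v-u\rangle\ge0$ for all $v\in K$. Since $\partial(\phi+f)\subset\partial\phi+\partial f$, solutions of $\mathrm{VI}(K,F+\partial(\phi+f))$ solve (Q). Write
$$\sigma_G(u;h)=\max_{\xi\in G(u)}\langle\xi,h\rangle,\qquad I_G(\gamma)=\int\sigma_G(\gamma;\gamma')\,dt$$
for Lipschitz curves $\gamma$. The function $\sigma_G$ is locally bounded, jointly upper semicontinuous, and sublinear in $h$.

For a diffeomorphism $\Psi$ of $\mathbb R^n$, put $\Psi^*F(u)=D\Psi(u)^{\mathsf T}F(\Psi(u))$. Then $I_{\Psi^*F}(\gamma)=I_F(\Psi\circ\gamma)$, and the zeros of $F+\nabla f$ correspond to those of $\Psi^*F+\nabla(f\circ\Psi)$. For affine $\Psi$, solutions of constrained problems also correspond. Symmetry, skewness and positive definiteness of linear parts are then preserved.

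**Lemma 2** ([1, Theorem 7] with $\phi=0$). *Let $G$ be admissible and $u_0\in K$. Suppose that $\langle\xi,u-u_0\rangle\ge0$ for all $\xi\in G(u)$ and all $u\in K$ of large norm. Then $\mathrm{VI}(K,G)$ has a solution. In particular, it has one if $K$ is bounded.*

**Lemma 3.** *Let $G$ be admissible, and let the closed set $D\subset K$ contain no solution of $\mathrm{VI}(K,G)$. Then there is a smooth map $v:\mathbb R^n\to K$ with $\sigma_G(u;v(u)-u)<0$ on $D$.*

*Proof.* For $u\in D$, the compact convex set $G(u)$ misses the dual cone of $K-u$. Strict separation gives $v_u\in K$ with $\sigma_G(u;v_u-u)<0$. By upper semicontinuity, $\sigma_G(w;v_u-w)<0$ for all $w\in K$ in a neighborhood of $u$. Combine the points $v_u$ by a smooth partition of unity, using any point of $K$ on $\mathbb R^n\setminus D$. Sublinearity gives the claim. ∎

The next two lemmas use the classical idea of moving a zero to infinity along a ray (compare [10]). The additional task is to keep the energy large. We write $u=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and $e=(1,0)$.

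**Lemma 4.** *Let $F(u)=Au+q$, where $\langle Ah,h\rangle\ge0$ for all $h$. Let $c:\mathbb R\to\mathbb R^{n-1}$ be smooth and constant on $(-\infty,1]$, with $c'$ polynomially bounded. Put*
$$\gamma(t)=(t,c(t)),\qquad W(t)=\int_0^t\langle F(\gamma),\gamma'\rangle\,ds.$$
*Suppose that $K$ contains the closed unit ball about $\gamma(t)$ for every $t\ge0$. Then there is $f$ of polynomial type such that $\mathrm{VI}(K,F+\nabla f)$ has no solution and*
$$f(t,y)\ge a(t)+|y-c(t)|^2,$$
*where $a(t)=-W(t)-t$ for $t\ge1$ and $a(t)\ge t^2-C$ for $t\le1$.*

*Proof.* Let $d=|F(\gamma(1))|$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ for $t\le0$ and to $0$ for $t\ge1$. Define $a$ by $a(1)=-W(1)-1$ and
$$a'=\chi\,(4t-d_1)-(1-\chi)(W'+1).$$
For a large constant $d_1$, the function $a$ has the stated properties, and
$$a'\le-(1+d+d^2)\ \text{ for }t\le0,\qquad a'+W'\le-1\ \text{ for }t\ge0.$$
Let $m\ge1$ be smooth, equal to $1$ for $t\le0$ and to $(1+t)^\nu$ for $t\ge1$. For $M_0\ge1$ put
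$$M=M_0m,\qquad \zeta=y-c(t),\qquad f(t,y)=a(t)+M(t)|\zeta|^2.$$
This $f$ is of polynomial type. The ratio $M'/M$ is bounded independently of $M_0$. Choosing first $\nu$ and then $M_0$ large, we obtain for all $t\ge0$
$$\frac{|F(\gamma)|}{2M}<1,\qquad \frac{\|A\|\,|F(\gamma)|\,|\gamma'|}{2M}+\frac{|M'|\,|F(\gamma)|^2}{4M^2}<1.\tag{4}$$

Suppose that $u=(t,y)$ is a solution. By monotonicity of $F$,
$$\langle F(v)+\nabla f(u),v-u\rangle\ge0,\qquad\forall v\in K.\tag{5}$$
If $t\le0$, take $v=\gamma(1)$, so that $v-u=(1-t,-\zeta)$. The left side of (5) is then at most
$$(d+a'(t))(1-t)+d|\zeta|-2|\zeta|^2<0,$$
a contradiction.

If $t>0$, take $v=\gamma(t)$. Then (5) gives $|\zeta|\le|F(\gamma(t))|/(2M(t))<1$. Thus $u$ is interior to $K$, and $F(u)+\nabla f(u)=0$. Taking the scalar product with $\gamma'(t)$ yields
$$0=W'+a'+\langle A(0,\zeta),\gamma'\rangle+M'|\zeta|^2.$$
The right side is negative by (4), again a contradiction. ∎

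**Lemma 5.** *Let $F$ be admissible on $\mathbb R^n$ and let $\rho:\mathbb R^n\to\mathbb R$ be continuous. Suppose that*
$$\sup_{t\ge0}\Big(\rho(te)+\int_0^t\sigma_F(se;e)\,ds\Big)<\infty.$$
*Then there is a smooth $f\ge\rho$ with $0\notin F(u)+\nabla f(u)$ for all $u$.*

*Proof.* On a compact interval, a bounded upper semicontinuous function has smooth strict majorants arbitrarily close to it in $L^1$. A partition of unity therefore gives a smooth $w$ on $\mathbb R$ with
$$w(t)>\sigma_F(te;e),\qquad \int_0^\infty\big(w(t)-\sigma_F(te;e)\big)dt\le1.$$
Enlarge $w$ on $(-\infty,0)$ and choose $C$ so that $a(t)=C-\int_0^tw$ exceeds $\rho(te)$ for all real $t$. By semicontinuity there is a continuous $\delta:\mathbb R\to(0,1]$ such that
$$a'(t)+\sigma_F((t,y);e)<-\delta(t),\qquad\rho(t,y)\le a(t)\qquad\text{for }|y|\le\delta(t).\tag{6}$$

Choose a smooth nondecreasing $b\ge1$ such that $b(s)$ bounds both $\rho(t,y)-a(t)$ and the norms of the elements of $F(t,y)$ whenever $t^2\le s$ and $|y|^2\le s$. With $\alpha(t)=b(t^2)$, these quantities are everywhere at most $\alpha(t)b(|y|^2)$. Take a smooth $\mu>0$ with
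$$\mu\le\delta^2/\alpha,\qquad|\mu'|\le\delta/(\alpha^2b(1)).$$
Such a function is obtained by summing a locally finite, compactly supported partition of unity with small positive coefficients. Put
$$H(s)=sb(s),\qquad f(t,y)=a(t)+H(|y|^2)/\mu(t).$$
For $|y|\le\delta(t)$ we have $f\ge\rho$ by (6). For $|y|>\delta(t)$ it follows from $H(|y|^2)/\mu\ge\alpha b(|y|^2)$.

Suppose that $\xi+\nabla f(t,y)=0$ with $\xi\in F(t,y)$. Since $H'\ge b$, the $y$-component gives $|y|\le\alpha\mu/2\le\delta$. By (6), the $t$-component then gives
$$0=\langle\xi,e\rangle+a'-\frac{\mu'}{\mu^2}H(|y|^2)<-\delta+\tfrac14|\mu'|\alpha^2b(1)<0,$$
which is impossible. ∎

Identify $\mathbb C$ with $\mathbb R^2\times\{0\}\subset\mathbb R^n$. Let $E_R=\{u:|u|>R\}$, and let $\mathcal D_R$ be the group of smooth diffeomorphisms of $\mathbb R^n$ that equal the identity outside a compact subset of $E_R$.

**Lemma 6.** *Let $F$ be admissible on $\mathbb R^n$ and not potential near infinity. Assume that $n\ge4$, or that $n\ge2$ and $F$ is single-valued. Then for every $R>0$ there are $r>R$, $h\in\mathcal D_R$ and $\epsilon=\pm1$ such that the loop $\ell(\theta)=h(re^{i\epsilon\theta})$, $0\le\theta\le2\pi$, satisfies $I_F(\ell)<0$.*

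*Proof.* (i) Let $n\ge4$. Suppose that $I_F\ge0$ on all closed polygons in $E_R$. We use the usual construction of a potential (compare [12]). Let $g(u)$ be the infimum of $I_F$ over polygonal paths in $E_R$ from a base point to $u$. Closing these paths by a fixed return path shows that $g$ is finite. Along segments in $E_R$,
$$g(u+tv)-g(u)\le\int_0^t\sigma_F(u+sv;v)\,ds.$$
So $g$ is locally Lipschitz and $g^\circ\le\sigma_F$, that is, $\partial g\subset F$ on $E_R$. After multiplying $g$ by a cutoff, we contradict the hypothesis.

Hence some closed polygon in $E_R$ has $I_F<0$. By Fatou's lemma, this inequality survives mollification and then a $C^1$-small perturbation to a smooth embedding. The set $E_R$ is simply connected, and homotopic embeddings of a circle in a manifold of dimension at least four are isotopic. The isotopy extension theorem now provides $h$; see [13].

(ii) Let $F$ be single-valued, hence continuous, and suppose that the conclusion fails. Since both orientations are allowed, $F$ has zero circulation on every loop of the stated form.

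Fix $r>R+1$, and let $\mathcal L$ consist of the loops $h(re^{i\theta})$ with $h\in\mathcal D_{R+1}$. A translate of $\ell\in\mathcal L$ by a vector of norm less than one is the image of $\ell$ under an element of $\mathcal D_R$. Thus the mollifications $F_\delta$, $\delta<1$, have zero circulation on every $\ell\in\mathcal L$.

The family $\mathcal L$ is invariant under the flow of any smooth field $Y$ compactly supported in $E_{R+1}$. Differentiating the circulation along this flow gives
$$\int\big\langle(DF_\delta-DF_\delta^{\mathsf T})(\ell)\,Y(\ell),\ell'\big\rangle\,d\theta=0.$$
As $\ell$ is embedded and $Y$ is arbitrary, $(DF_\delta-DF_\delta^{\mathsf T})\ell'=0$ along $\ell$. Loops of $\mathcal L$ pass through each point of the connected open set $E_{R+1}$ in each direction. Therefore $DF_\delta$ is symmetric there.

The set $E_{R+1}$ is simply connected for $n\ge3$, and for $n=2$ its fundamental group is generated by the loop $re^{i\theta}\in\mathcal L$. So all circulations of $F_\delta$ in $E_{R+1}$ vanish. Letting $\delta\to0$, we find that $F$ is a gradient on $E_{R+1}$, a contradiction. ∎

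## 3. Energy Conditions, Counterexamples and Existence Theorems

We begin with an explicit example.

**Theorem 7.** *Let $K=\mathbb R^n$, $\phi=0$ and $F(u)=Au$, where $A\ne A^{\mathsf T}$ and $\langle Ah,h\rangle>0$ for $h\ne0$.*

*(i) For each $\varepsilon>0$ there is a real-analytic $f$ with*
$$|f(u)|\le\varepsilon,\qquad|\nabla f(u)|\le|Au|+\varepsilon,\qquad\forall u\in\mathbb R^n,$$
*for which (Q) has no solution.*

*(ii) If $f$ is locally Lipschitz and $|\xi|\le|Au|$ for all $\xi\in\partial f(u)$ and all large $|u|$, then (Q) has a solution.*

*Proof.* (i) It suffices to find a bounded real-analytic $f_1$ such that
$$Au+\nabla f_1(u)\ne0,\qquad\nabla f_1(u)=\lambda(u)Au+O(1),\qquad|\lambda(u)|\le1,\tag{7}$$
for all $u$. Indeed, $f(u)=\delta^2f_1(u/\delta)$ then works for small $\delta>0$.

Property (7) is invariant under linear changes of coordinates. Normalize the symmetric part of $A$ and put the skew part in block form. We may then assume that $u=(z,w)\in\mathbb C\times\mathbb R^{n-2}$ and
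$$A(z,w)=\big((1+i\beta)z,\ w+S'w\big),$$
with $\beta\neq0$ and $S'$ skew.

Write $z=re^{i\theta}$. The first block corresponds to the one-form $\omega=r\,dr+\beta r^2d\theta$. The map
$$z\mapsto X+iY=z\exp\Big(\frac{i}{4\beta}\log(1+r^4)\Big)$$
is a real-analytic diffeomorphism of $\mathbb C$ with bounded derivative, and
$$\beta(X\,dY-Y\,dX)=\beta r^2d\theta+\frac{r^5}{1+r^4}\,dr=\omega-d\big(\tfrac12\arctan r^2\big).\tag{8}$$
Define
$$f_0(z)=-\tfrac12\arctan r^2+\beta\arctan\big(Y\sqrt{1+X^2}\big).$$
With $\Lambda=\sqrt{1+X^2}$ and $\eta=(1+Y^2\Lambda^2)^{-1}$, identity (8) gives
$$\omega+df_0=\beta\big[(X+\eta\Lambda)\,dY-Y(1-\eta X/\Lambda)\,dX\big].$$
Since $|\eta X/\Lambda|<1$, the coefficient of $dX$ vanishes only when $Y=0$. There $\eta=1$ and $X+\Lambda>0$. Hence $\omega+df_0$ has no zero.

Next, with $s=\operatorname{sgn}X$,
$$\eta\Big(\Lambda\,dY+\frac{XY}{\Lambda}dX\Big)-\eta s\,(X\,dY-Y\,dX)=\eta(\Lambda-|X|)\,dY+\eta Y\Big(\frac X\Lambda+s\Big)dX.$$
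The right side is bounded, because $0\le\Lambda-|X|\le1$ and $\eta|Y|\le1/2$. By (8), $df_0=\eta s\,\omega+O(1)$.

Finally put $f_1(z,w)=f_0(z)e^{-\kappa|w|^2}$, where $\kappa>0$ and $2\kappa\sup|f_0|<1$. The estimate in (7) holds with $\lambda=\eta se^{-\kappa|w|^2}$. At a zero of $Au+\nabla f_1(u)$, the scalar product with $(0,w)$ gives $(1-2\kappa f_1)|w|^2=0$. So $w=0$, and $z$ would be a zero of $\omega+df_0$. This proves (7).

(ii) Apply Lemma 2 to $G(u)=A^{\mathsf T}(Au+\partial f(u))$ with $u_0=0$. Its hypothesis holds because $|Au|^2+\langle\xi,Au\rangle\ge0$ for large $|u|$. ∎

**Remark 8.** Theorem 7 limits the results of [1] in two ways.

(i) With (3), the example satisfies (1) for $p=2$, and
$$\langle Au,0-u\rangle+f(0)-f(u)\le2\varepsilon-\langle Au,u\rangle\to-\infty.$$
Thus Theorems 15 and 17 of [1] become false if the Clarke term in their coercivity conditions is replaced by $J(Tv)-J(Tu)$.

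(ii) The growth in the example is optimal. For $p<2$, condition (2) with $v=0$ holds automatically for large $|u|$. By part (ii) of the theorem, even the additive $\varepsilon$ in the gradient bound cannot be removed.

A proper planar constraint set behaves differently. A descent trajectory in it can neither cross itself nor make arbitrarily large circuits around the origin. This limits the energy it can gain from a skew operator.

**Theorem 9.** *Let $K\subsetneq\mathbb R^2$ have nonempty interior, and let $F(u)=Su+q$ with $S^{\mathsf T}=-S$. Let $\rho:[0,\infty)\to[0,\infty)$ be nondecreasing.*

*(i) If*
$$\int_1^\infty\frac{\rho(r)}{r^3}\,dr=\infty,\tag{9}$$
*then (Q) has a solution for every real-valued convex $\phi$ and every locally Lipschitz $f$ such that $f(u)-\rho(|u|)$ is bounded below on $K$.*

*(ii) Suppose that (9) fails, $S\ne0$, and the recession cone of $K$ has nonempty interior. Then there is $f$ of polynomial type with $f(u)\ge\rho(|u|)$ for which (Q), with $\phi=0$, has no solution.*

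*Proof.* (i) After a Euclidean motion, which changes $q$, we may assume that $K\subset\{u_2\ge1\}$ and $Su=i\beta u$ with $\beta\ge0$. On $K$ use the coordinates $s=|u|^2$ and $\theta=\arg u\in(0,\pi)$. Then $\langle Su,du\rangle=\beta s\,d\theta$. Put $V=f+\phi+\langle q,\cdot\rangle$. Since $\phi$ has an affine minorant,
$$V(u)\ge m(s):=\rho(\sqrt s/2)-C\sqrt s\qquad\text{on }K.$$
By (9), the integral of $m(s)s^{-2}$ diverges to $+\infty$.

Suppose that $\mathrm{VI}(K,S+\partial V)$ has no solution. Fix $u_0\in K$, put $s_0=|u_0|^2$, and let $s_1>s_0$ be arbitrary. Apply Lemma 3 to $D=K\cap\{s\le s_1\}$. The field $v(u)-u$ has no zero in $D$. Its trajectory from $u_0$ stays in $K$, since
$$u(t)=e^{-t}u_0+\int_0^te^{\tau-t}v(u(\tau))\,d\tau.$$
There is no periodic orbit in $D$, because such an orbit would enclose a zero in the convex set $D$. By the Poincaré–Bendixson theorem [14], the trajectory reaches $s=s_1$, and it is injective up to the first time it does so.

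Let $\gamma$ be the piece of this arc after its last visit to $s=s_0$, with time restarted at zero. Almost everywhere,
$$(V\circ\gamma)'+\langle S\gamma,\gamma'\rangle\le\sigma_{S+\partial V}(\gamma;\gamma')<0.$$
Consequently,
$$V(\gamma(t))+\beta\int_{\gamma|[0,t]}s\,d\theta\le C_0:=\max_{K\cap\{s=s_0\}}V.\tag{10}$$

View $\gamma$ in the $(s,\theta)$-plane. Let $\theta^+(s)$ be the largest ordinate of $\gamma$ over the abscissa $s$. This function is upper semicontinuous. Put $H(s)=\int_{s_0}^s\theta^+$. Fix $\bar s\in(s_0,s_1)$, and let $t$ be the time at which $\gamma(t)=(\bar s,\theta^+(\bar s))$.

Form a closed curve as follows: descend vertically from $(s_0,\pi)$ to $\gamma(0)$, follow $\gamma$ to $\gamma(t)$, ascend vertically to $(\bar s,\pi)$, and return along $\theta=\pi$. By the choices of $\gamma(0)$ and $\gamma(t)$, this is a Jordan curve. Its interior lies immediately below its top side. Hence it is positively oriented, and its interior contains the segments $\{s\}\times(\theta^+(s),\pi)$ for $s_0<s<\bar s$. Green's formula for the enclosed area gives
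$$\int_{\gamma|[0,t]}(\pi-\theta)\,ds\ge\int_{s_0}^{\bar s}(\pi-\theta^+(s))\,ds.$$
Thus $\int_{\gamma|[0,t]}\theta\,ds\le H(\bar s)$. Integration by parts yields
$$\int_{\gamma|[0,t]}s\,d\theta\ge\bar s\,\theta^+(\bar s)-\pi s_0-H(\bar s).$$
Inserting this in (10), we obtain for almost every $s\in(s_0,s_1)$
$$\frac{m(s)}{s^2}+\beta\Big(\frac{H(s)}s\Big)'\le\frac{C_0+\beta\pi s_0}{s^2}.$$
Since $H(s_0)=0$ and $H\ge0$, it follows that
$$\int_{s_0}^{s_1}\frac{m(s)}{s^2}\,ds\le\frac{C_0}{s_0}+\beta\pi.$$
The right side does not depend on $s_1$, which is a contradiction.

(ii) Choose affine coordinates $(t,y)$ in which $K$ contains the closed unit neighborhood of $\{|y|\le t\}$. Then $S(t,y)=\beta(-y,t)$ with $\beta\ne0$. To account for the change of coordinates, replace $\rho(r)$ by $\rho(C(1+r))$. The integral in (9) remains finite, and by monotonicity $\rho(r)=o(r^2)$.

For $t>0$ put
$$\rho_1(t)=\rho(4t)+(2|q|+1)t,\qquad P(t)=\int\kappa(\lambda)\rho_1(\lambda t)\,d\lambda,$$
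where $\kappa\ge0$ is smooth, supported in $[1,2]$, and of integral one. Then $P$ is smooth, $P\ge\rho_1$, and $0\le P'(t)\le C\rho_1(2t)/t$. In particular, $\int_1^\infty P'(t)t^{-2}dt<\infty$.

Multiply $P'$ by a smooth cutoff that rises from $0$ to $1$ on $[t_0,t_0+1]$, with $t_0\ge1$ large. This gives a smooth, polynomially bounded $\psi\ge0$ that vanishes for $t\le1$ and satisfies
$$\int_0^\infty\frac{\psi(s)}{s^2}\,ds\le|\beta|,\qquad\int_0^t\psi\ge\rho_1(t)-C\quad(t\ge1).$$
Define
$$c(t)=-\frac t\beta\int_0^t\frac{\psi(s)}{s^2}\,ds.$$
Then $|c(t)|\le|t|$, so Lemma 4 applies to $\gamma(t)=(t,c(t))$. Moreover, $\langle S\gamma,\gamma'\rangle=\beta(tc'-c)=-\psi$. For $t\ge1$ we get
$$a(t)=\int_0^t\psi-\langle q,\gamma(t)\rangle-t\ge\rho(4t)-C.$$
For $t\le1$ we have $a(t)\ge t^2-C\ge\rho(4|t|)-C$. With $\zeta=y-c(t)$ we have $|u|\le2|t|+|\zeta|$, and therefore
$$\rho(|u|)\le\rho(4|t|)+\rho(2|\zeta|)\le a(t)+|\zeta|^2+C\le f(u)+C.$$
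Adding a constant to $f$ finishes the proof. ∎

**Remark 10.** (i) For $S\neq0$ on a quadrant or a half-plane, energy growth $r^2/\log r$ suffices and $r^2/\log^2r$ does not.

(ii) Theorem 9(i) covers problems for which (C3) fails. Let $K$ be the upper half-plane, $F(u)=iu$, $\phi=0$ and $f(u)=|u|^2+2\sin|u|^2$, realized by (3). At $u=(r,0)$ with $r>0$ and $\cos r^2=-1$, the left side of (2) equals $rv_2+2\langle u,u-v\rangle$. This is positive for all $v\in K$ with $|v|<r$.

We can now treat every constraint set.

**Theorem 11.** *Let $F(u)=Au+q$ with $\langle Ah,h\rangle>0$ for $h\ne0$, and let $L$ be the linear span of $K-K$. The following are equivalent.*

*(i) Problem (Q) has a solution for every real-valued convex $\phi$ and every locally Lipschitz $f$ bounded below on $K$.*

*(ii) Problem (Q) with $\phi=0$ has a solution for every $f\ge0$ of polynomial type.*

*(iii) At least one of the following holds:*

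- *(a) $K$ is bounded;*
- *(b) $\langle Ah,h'\rangle=\langle Ah',h\rangle$ for all $h,h'\in L$;*
- *(c) $\dim L=2$ and $K$ is not an affine plane.*

*Proof.* We may work in the affine hull of $K$. Restricting $f$ to it does not increase $f^\circ$ in the directions of $L$, and a counterexample on it extends to $\mathbb R^n$ through the orthogonal projection. So assume that $L=\mathbb R^n$, and put $S=(A-A^{\mathsf T})/2$.

(iii)⇒(i). In case (a), use Lemma 2. In case (b), minimize the coercive function $\frac12\langle Au,u\rangle+\langle q,u\rangle+\phi(u)+f(u)$ on $K$. In case (c), apply Theorem 9(i) to $Su+q$ and the energy $f(u)+\frac12\langle Au,u\rangle$, with $\rho$ a small positive multiple of $r^2$.

(i)⇒(ii) is immediate.

(ii)⇒(iii). Suppose that (iii) fails. Then $K$ is unbounded and $S\ne0$, so $n\ge2$. If $n=2$, then $K=\mathbb R^2$. After translating the zero of $F$ to the origin, Theorem 7(i) contradicts (ii).

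Let $n\ge3$. Take an interior point of $K$ as the origin, and let $e\neq0$ be a recession direction. Choose $e_1,e_2$ such that $e,e_1,e_2$ are independent and $\langle Se_1,e_2\rangle\ne0$; both conditions are open and dense. Complete these vectors to a basis and shrink it. In the resulting coordinates, $K\supset\{(t,y):t\ge-1,\ |y|\le2\}$ and $b:=\langle Se_1,e_2\rangle\ne0$.

Take a smooth $\Theta$ with $\Theta=0$ for $t\le1$ and $\Theta=-bt^3$ for $t\ge2$. Apply Lemma 4 to the helix
$$\gamma(t)=te+c(t),\qquad c(t)=e_1\cos\Theta(t)+e_2\sin\Theta(t).$$
We have
$$\langle S\gamma,\gamma'\rangle=t\langle Se,c'\rangle+\langle Sc,e\rangle+b\Theta'.$$
Since $c$ is bounded, integration by parts shows that the first two terms have integral $O(1+t)$. The symmetric part of $A$ and the vector $q$ contribute to $W$ the increment of $\frac12\langle A\gamma,\gamma\rangle+\langle q,\gamma\rangle$, which is $O(1+t^2)$. Hence $W(t)=-b^2t^3+O(t^2)$ as $t\to\infty$.

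The function $f$ of Lemma 4 is therefore bounded below. After adding a constant, it contradicts (ii). ∎

**Remark 12.** Fix a nonsymmetric positive definite $A$ and let $K=\mathbb R^n_+$. Boundedness of the energy from below guarantees a solution of (P) when $n=2$, and fails to do so for every $n\ge3$. Both conclusions are independent of the size of $A-A^{\mathsf T}$.

The last theorem concerns general operators and arbitrary growth of the energy. Condition (1) is not imposed here; with (3), problem (P) is well defined without it.

**Theorem 13.** *Let $K=\mathbb R^n$, $\phi=0$, and let $F$ be admissible. Assume that $n\ge4$, or that $n\ge2$ and $F$ is single-valued. The following are equivalent.*

*(i) There is a continuous $\rho:\mathbb R^n\to\mathbb R$ such that (Q) has a solution for every smooth $f\ge\rho$.*

*(ii) $F$ is potential near infinity.*

*Moreover, in every dimension, if $g$ is as in Definition 1, then (Q) has a solution for every locally Lipschitz $f$ with $f(u)+g(u)\to\infty$ as $|u|\to\infty$.*

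*Proof.* The last assertion gives (ii)⇒(i), with $\rho(u)=|u|-g(u)$. We prove it by Krasnosel'skii's method of guiding functions [6].

Let $V=f+g$, and suppose that $F+\partial f$ has no zero. Lemma 3, followed by multiplication by a positive function, gives a bounded smooth field $X$ with $\sigma_{F+\partial f}(u;X(u))<0$ everywhere. So $X$ has no zero, and $V^\circ(u;X(u))<0$ for $|u|>R$. Let $\Phi_t$ be its flow.

Fix $c>\max_{|u|\le R}V$. The compact set $D=\{V\le c\}$ is forward invariant. Let $B$ be an open ball about the origin containing $D$. On the compact set $\{c\le V\le\max_{\partial B}V\}$, the upper semicontinuous function $V^\circ(u;X(u))$ has a negative maximum. Hence $\Phi_t(u)\ne u$ for all $u\in\partial B$ and $t>0$, and $\Phi_\tau(\partial B)\subset D$ for some $\tau>0$.

The maps $(u-\Phi_t(u))/t$, $0<t\le\tau$, extended by $-X$ at $t=0$, form a homotopy without zeros on $\partial B$. At $t=\tau$ the Brouwer degree is one, because $|\Phi_\tau(u)|<|u|$ on $\partial B$. So $X$ has a zero in $B$, a contradiction.

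Now suppose that (ii) fails, and let $\rho$ be any continuous function. We change coordinates twice in order to apply Lemma 5.

*Step 1.* Apply Lemma 6 repeatedly. We obtain $r_\nu$, $h_\nu$ and $\epsilon_\nu$ such that the circle of radius $r_\nu$ and the support of $h_\nu$ lie in a shell $\{R_\nu<|u|<R_{\nu+1}\}$, where $1\le R_\nu\uparrow\infty$. The maps $h_\nu$ combine into a single diffeomorphism $h$.

Replace $F$ by $h^*F$. Replace $\rho$ by a continuous nondecreasing function of $|u|$ that majorizes $\rho\circ h$, and write it as $\rho(|u|)$. With $\kappa_\nu(\theta)=e^{i\epsilon_\nu\theta}$, we now have $I_F(r_\nu\kappa_\nu)<0$.

By upper semicontinuity and compactness, there are continuous $2\pi$-periodic functions $w_\nu$ and numbers $r_\nu'\in(r_\nu,r_{\nu+1})$ such that
$$\sigma_F(r\kappa_\nu;r\kappa_\nu')<w_\nu\quad\text{for }r_\nu\le r\le r_\nu',\qquad\Gamma_\nu:=-\int_0^{2\pi}w_\nu>0.$$

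*Step 2.* Let $N_\nu$ be positive integers, to be chosen below. Let $\theta_\nu$ be smooth and nondecreasing, equal to $0$ for $t\le r_\nu$ and to $2\pi N_\nu$ for $t\ge r_\nu'$. Put $\Theta=\sum_\nu\epsilon_\nu\theta_\nu$. On $\mathbb C\times\mathbb R^{n-2}$ define
$$\Psi(u)=\big(e^{i\Theta(|u|)}z,\ u'\big),\qquad u=(z,u').$$
This is a smooth diffeomorphism that preserves the norm.

For $t\ge0$, the curve $\gamma(t)=\Psi(te)$ equals $t\kappa_\nu(\theta_\nu(t))$ on $[r_\nu,r_\nu']$ and equals $te$ outside these intervals. Let $M(t)=\max\{|\xi|:\xi\in F(u),\ |u|\le t\}$. By sublinearity,
$$I_F(\gamma|[0,t])\le tM(t)+\sum_\nu\int_0^{\theta_\nu(t)}w_\nu.$$
The $\nu$th summand is zero for $t\le r_\nu$ and equals $-N_\nu\Gamma_\nu$ for $t\ge r_\nu'$. It never exceeds $C_\nu=\int_0^{2\pi}|w_\nu|$, whatever $N_\nu$ is. Choose $N_\nu$ so that
$$N_\nu\Gamma_\nu\ge r_{\nu+1}'M(r_{\nu+1}')+\rho(r_{\nu+1}')+C_{\nu+1}.$$
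Then $\rho(t)+I_F(\gamma|[0,t])\le0$ on every interval $[r_\nu',r_{\nu+1}']$.

Thus $\Psi^*F$ and $\rho$ satisfy the hypothesis of Lemma 5. Transporting the resulting function back by $h\circ\Psi$ gives a smooth $f$ that lies above the original $\rho$ and for which (Q) has no solution. Hence (i) fails. ∎

**Remark 14.** (i) The sufficiency in Theorem 13 is a set-valued form of the classical results [5, 6]. The new part is the converse. In the stated dimensions, the operators of Case 1, enlarged by allowing set-valued extensions, locally Lipschitz potentials and changes on a bounded set, are the only ones for which some lower bound on the energy can replace (C3).

(ii) We do not decide the converse for set-valued $F$ when $n=2$ or $3$. In these dimensions a loop with $I_F<0$ need not be isotopic to a circle about the origin, so the proof of Lemma 6 does not apply.
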